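\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ATLs}{\mathrm{ATL}^{*}}
\newcommand{\ATLsmp}{\mathrm{ATL}^{*}_{\mathsf{mp}}}
\newcommand{\QATL}{\mathrm{QATL}^{*}_{\mathsf{mp}}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\TwoExp}{2\textsc{Exptime}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\St}{\mathit{St}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\mpf}{\mathit{mp}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Win}{\mathrm{Win}}
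\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\cells}{\mathcal{C}}

\begin{document}

\title[ATL with Quantified Monotone Mean-Payoff Guarantees]
{Alternating-Time Temporal Logic with\\ Quantified Monotone Mean-Payoff Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Najib's logic $\ATLsmp$ asks whether a coalition can enforce a temporal
objective together with fixed lower bounds on mean payoffs. Under perfect
recall, its model-checking problem was shown to be $\TwoExp$-complete for
one-dimensional constraints. We prove the same complexity for a much larger
logic, over the same deterministic games with perfect information and pure
strategies. State formulae may quantify over real variables, and these
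variables may occur in both thresholds and weights. A guarantee may be any
upward-closed semi-algebraic condition on several lower mean payoffs that is
topologically open or closed. Guarantees may occur anywhere in a path
formula, provided that those of one strategic modality all have the same
polarity. The algorithm also computes the exact set of parameter values
satisfying a formula. Under perfect recall, this gives doubly exponential
procedures for the values of monotone mean-payoff expressions and for Pareto
boundaries, both subject to temporal objectives, and for the core under
lexicographic preferences. Under finite-memory semantics the logic is
undecidable, already on a fixed two-state game.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The logic $\ATLs$ \cite{AHK02} describes what groups of agents can bring
about: $\coal{C}\psi$ holds when the coalition $C$ can make every outcome
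satisfy $\psi$. Najib \cite{Naj26} added long-run performance to this
modality. In the resulting logic $\ATLsmp$, the strategy enforcing $\psi$ must
also meet a conjunction $\Lambda$ of bounds $\mpf_j\geq q$ on mean payoffs. The
main theorem of \cite{Naj26} is that model checking is $\TwoExp$-complete when
each $\Lambda$ involves one dimension. Several dimensions are handled there for
finite-memory strategies, and are left open for perfect recall.

Even with several dimensions, $\ATLsmp$ can only compare individual payoffs
with constants written in the formula. It has no syntax for trading one payoff
against another, for asking whether a guarantee is optimal, or for leaving a
reward unspecified. As observed in \cite{Naj26}, fixed thresholds also obstruct
the usual logical encoding of the core, where the payoff of one profile sets
the thresholds for the deviations from it.

We show that all of this can be added without raising the complexity. Our
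logic $\QATL$ has quantifiers over the reals, and admits monotone
semi-algebraic conditions on mean payoffs as path formulae. For instance,
\[
 \forall x\,\Bigl(\coal{1}\bigl(\mpf_1+\mpf_2\geq x\bigr)\;\to\;
 \coal{1,2}\bigl(\mathbf{G}\,\mathit{safe}\wedge
 (\mathbf{GF}\,\mathit{req}\to \mpf_1+\mpf_2>x)\bigr)\Bigr)
\]
says that whatever total payoff agent~$1$ can secure alone, the two agents
together can stay safe and exceed it as long as requests keep arriving.

\subsection*{Contributions}
\begin{enumerate}
\item \emph{Logic.} We define $\QATL$ (Section~\ref{sec:model}). Its guarantees
 are open or closed upward-closed semi-algebraic conditions on lower mean
 payoffs. Those belonging to one modality must have the same polarity.
 Quantifiers apply to state formulae and may alternate freely with strategic
 modalities.
\item \emph{Game characterisation.} Each modality reduces to a turn-based game
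 in which the colours seen infinitely often select an upward-closed set of
 acceptable payoff vectors (Section~\ref{sec:product}). We characterise the
 winning regions of these games recursively, for arbitrary real weights and
 arbitrary upward-closed sets (Theorem~\ref{thm:char}). The recursion ranges
 over a continuum of payoff vectors. With $r$ open or closed guarantees,
 however, it changes vector at most $r(r+1)$ times along a branch
 (Lemma~\ref{lem:rank}).
\item \emph{Model checking.} Under perfect recall, model checking $\QATL$ is
 $\TwoExp$-complete, and the satisfying parameter values are computable within
 the same bound (Theorem~\ref{thm:main}). The multi-dimensional problem left
 open in \cite{Naj26} is a special case with no variables.
\item \emph{Applications and expressive limits.} Under perfect recall we
 compute exact values and Pareto boundaries, and decide core existence for
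 lexicographic preferences. Under finite-memory semantics, model checking
 $\QATL$ is undecidable (Section~\ref{sec:apps}).
\end{enumerate}
Table~\ref{tab:main} places these bounds next to the earlier ones.

\begin{table}[ht]
\centering\small
\caption{Complexity of model checking; ``-c'' stands for ``-complete''.}
\label{tab:main}
\begin{tabular}{lll}
\toprule
Logic & Perfect recall & Finite memory\\
\midrule
$\ATLsmp$, one dimension & $\TwoExp$-c \cite{Naj26} & $\TwoExp$-c \cite{Naj26}\\
$\ATLsmp$ & $\TwoExp$-c (Thm.~\ref{thm:main}) & $\TwoExp$-c \cite{Naj26}\\
$\QATL$ & $\TwoExp$-c (Thm.~\ref{thm:main}) & undecidable (Thm.~\ref{thm:fm})\\
Mixed polarities & undecidable \cite{Vel15} & undecidable (Thm.~\ref{thm:fm})\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related work}
The closest work is \cite{Naj26}, from which we take the models and the
round-preserving product. Without temporal objectives, games with conjunctions
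of mean-payoff thresholds are solved in \cite{VCDHRR15}, and their Pareto curves
are studied in \cite{BR15}. Positive Boolean combinations of lower bounds on
lower mean payoffs are also known to be decidable (see
\cite[Section~1]{Vel15}), whereas arbitrary Boolean combinations are not
\cite{Vel15}. A positive combination describes a finite union of orthants, so
it does not capture a condition such as $\mpf_1+\mpf_2\geq0$. Sums appear in the
mean-payoff expressions of \cite{CDEHR10}, whose games were studied for
finite-memory strategies in \cite{Vel14}.

Mean-payoff assertions inside $\LTL$ are treated for one-player systems in
\cite{BCHK14}. Synthesis from $\LTL$ with mean-payoff thresholds is studied in
\cite{BBFR13}, where computing the Pareto curve is left for future work. The
recent quasipolynomial algorithm for mean-payoff parity games \cite{Ope26}
concerns one dimension with given weights, and we do not need it.

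Our game analysis builds on several known ideas. The recursion on colours is
that of Zielonka \cite{Zie98}. Lemma~\ref{lem:approach} is a form of Blackwell
approachability \cite{Bla56}, applied to mean-payoff games as hyperplane
separation by Chatterjee and Velner \cite{CV13}. Alternating long payoff phases
with attractor phases comes from \cite{CHJ05}, and switching strategy when a
running average crosses a bound is used in \cite{VCDHRR15}. What we add is a
recursion that carries a real payoff vector, a bound on how often that vector
changes, and a way to run the recursion for all parameter values at once.

\section{A motivating example}\label{sec:example}

\begin{exa}[A broker with two clients]\label{exa:broker}
In the initial state, the environment selects a market
$X\in\{\mathsf L,\mathsf R\}$, which then stays fixed. In every round a broker,
agent~$1$, selects a client $i\in\{1,2\}$, and the play moves to the state
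$(X,i)$, labelled $d_i$. Dimension $i$ records the reward of client $i$:
\[
 w(\mathsf L,1)=(4,0),\quad w(\mathsf L,2)=(0,1),\quad
 w(\mathsf R,1)=(1,0),\quad w(\mathsf R,2)=(0,4).
\]
The broker must satisfy $\theta=\mathbf{GF}d_1\wedge\mathbf{GF}d_2$ and is
judged by the product $\mpf_1\cdot\mpf_2$.
\end{exa}

Alternating between the clients yields $(2,\frac12)$ or $(\frac12,2)$, so the
broker can enforce $\theta$ with product~$1$. This is optimal, because plays in
the two markets satisfy, respectively,
\begin{equation}\label{eq:markets}
 \mpf_1+4\mpf_2\leq4\qquad\text{and}\qquad 4\mpf_1+\mpf_2\leq4 .
\end{equation}
Conjunctions of thresholds do not reveal this value. An enforceable pair of
non-negative thresholds must satisfy both inequalities. Its sum is then at most
$\frac85$, and its product at most $\frac{16}{25}$.

Now let the environment change the market whenever it likes. By staying in each
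market for sufficiently long periods, it forces both inequalities of
\eqref{eq:markets} on a single play, and the value falls to at most
$\frac{16}{25}$. A general solution must therefore let the coalition aim at
different vectors in different parts of the game. It must also let the opponent
refute many vectors on one play.

\section{Models and logic}\label{sec:model}

Vectors are compared componentwise, and $y<z$ means strict inequality in every
component. Adding a scalar to a vector adds it to each component. A set
$A\subseteq\R^e$ is \emph{upward closed} if $y\in A$ and $y\leq z$ imply
$z\in A$. The \emph{(lower) mean payoff} of a bounded sequence
$u_0u_1\cdots$ is $\liminf_{\ell}\frac1\ell\sum_{t<\ell}u_t$, taken
componentwise for vectors. It does not depend on finite prefixes.

\subsection{Weighted concurrent game structures}
As in \cite{Naj26}, a \emph{weighted concurrent game structure} $\game$ has
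finite sets $N$ of agents and $\St$ of states, and a finite non-empty set of
actions for each agent at each state. It also has a deterministic transition
function $\tr$ on states and action profiles, a labelling $\lab$ of states by
sets of propositions, and weights $w\colon\St\to\Z^d$. We write $|\game|$ for
the size of its explicit representation, with weights in binary, and put
$W=\max\{1,\max_{j,s}|w_j(s)|\}$.

A \emph{strategy} $\sigma$ of a coalition $C\subseteq N$ maps each history in
$\St^+$ to a joint action of $C$ available at its last state. Its
\emph{outcomes} from $s^0$ are the plays $s^0s^1\cdots$ in which, for every $t$,
some joint action $\beta'$ of $N\setminus C$ gives
$s^{t+1}=\tr(s^t,(\sigma(s^0\cdots s^t),\beta'))$. These are exactly the plays
produced by counter-strategies. Strategies have perfect recall everywhere
except in Theorem~\ref{thm:fm}.

\subsection{Syntax and semantics}
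A \emph{term} is built from real variables and rational constants by addition
and multiplication. A \emph{payoff term} has the form $\mpf[\sum_j a_jw_j]$,
where the $a_j$ are terms and zero summands may be omitted. On a play
$s^0s^1\cdots$ and under a valuation $\xi$ of the variables, it denotes the mean
payoff of the sequence $\bigl(\sum_j a_j(\xi)w_j(s^t)\bigr)_{t\geq0}$. We
abbreviate $\mpf[w_j]$ to $\mpf_j$.

\begin{defi}[Guarantee]\label{def:guarantee}
A \emph{guarantee} is an expression $\alpha(\mu_1,\dots,\mu_e)$, where the
$\mu_h$ are payoff terms and $\alpha(y_1,\dots,y_e)$ is a first-order formula
over $(\R,+,\cdot,<)$ with rational constants. The formula $\alpha$ may have
further free variables, its \emph{parameters}. The subset of $\R^e$ that it
defines must be
\begin{itemize}
\item[(G1)] upward closed for all values of the parameters, and
\item[(G2)] either open for all these values or closed for all these values.
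\end{itemize}
\end{defi}

Both conditions are first-order sentences, so they can be checked within the
time bound of Theorem~\ref{thm:main}. They hold automatically in the following
case. A \emph{monotone expression} is built from payoff terms and rational
constants by $+$, $\min$, $\max$ and $(f,g)\mapsto\max(f,0)\cdot\max(g,0)$.
Such an expression $f$ is continuous and non-decreasing in its payoff terms.
Hence, for any term $t$, the condition $f\geq t$ is a closed guarantee and $f>t$
is an open one.

\begin{defi}\label{def:syntax}
The state formulae $\varphi$ and path formulae $\psi$ of $\QATL$ are
\begin{align*}
 \varphi&::=p\mid t\geq0\mid\neg\varphi\mid\varphi\wedge\varphi\mid
   \exists x\,\varphi\mid\coal{C}\psi,\\
 \psi&::=\varphi\mid\alpha\mid\neg\psi\mid\psi\wedge\psi\mid
   \mathbf X\psi\mid\psi\mathbin{\mathbf U}\psi,
\end{align*}
where $p$ is a proposition, $t$ a term and $\alpha$ a guarantee. The guarantees
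\emph{of} a modality $\coal{C}\psi$ are those occurring in $\psi$ outside its
state subformulae. Every modality must satisfy the polarity condition
\begin{itemize}
\item[(P)] within $\psi$, its guarantees all lie under an even number of
 negations, or all lie under an odd number.
\end{itemize}
The modality is called \emph{positive} or \emph{negative} accordingly. The size
$|\varphi|$ is the length of $\varphi$, with constants in binary.
\end{defi}

Formulae are evaluated under a valuation $\xi$, and $\exists x$ ranges over
$\R$. A play satisfies $\alpha(\mu_1,\dots,\mu_e)$ if the values of the $\mu_h$
on it satisfy $\alpha$. We have $\game,s,\xi\models\coal{C}\psi$ if $C$ has a
strategy all of whose outcomes from $s$ satisfy $\psi$ under $\xi$. The other
clauses are the usual ones.

The modality $\coal{C}_\Lambda\psi$ of \cite{Naj26} is the positive modality
$\coal{C}(\psi\wedge\Lambda)$. Condition (P) does not restrict the negation of
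state formulae. Since the limit superior of the averages of $w_j$ is
$-\mpf[-w_j]$, negative modalities express monotone conditions on upper mean
payoffs.

\section{Reduction to monotone games}\label{sec:product}

\begin{defi}[Monotone game]\label{def:game}
A \emph{monotone game} is played on a finite directed graph without dead ends,
whose vertex set $V$ is divided between players $1$ and $2$. Each vertex $v$
has a weight $u(v)\in\R^e$ and carries a subset of a finite set $K$ of colours.
For each $F\subseteq K$, an upward-closed set $U_F\subseteq\R^e$ is given. The
objective of player~$1$ is
\[
 \Omega=\{\rho:\mpf(\rho)\in U_{\Inf(\rho)}\},
\]
where $\mpf(\rho)$ is the mean payoff of the weights along the play $\rho$, and
$\Inf(\rho)$ is the set of colours seen infinitely often. The objective of
player~$2$ is its complement.
\end{defi}

Note that $\Omega$ is prefix-independent. We use the standard translation of an
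$\LTL$ formula of size $m$ into a deterministic parity automaton with
$2^{2^{O(m)}}$ states and $2^{O(m)}$ priorities, in doubly exponential time
\cite{Pit07}. A run is accepting if its least recurring priority is even.

Fix a valuation $\xi$ and a positive modality $\coal{C}\psi$ of size at most
$m$. Let $\alpha_1,\dots,\alpha_r$ be its guarantees, and let
$\mpf[a^1\cdot w],\dots,\mpf[a^e\cdot w]$ be a list containing all their payoff
terms. Under $\xi$, each $\alpha_j$ defines an upward-closed set
$A_j\subseteq\R^e$. Put $J(y)=\{j:y\in A_j\}$.

Replace the maximal state subformulae of $\psi$ by fresh propositions, and let
$\lab_\xi(s)$ record which of them hold at $s$ under $\xi$. For
$J\subseteq\{1,\dots,r\}$, obtain an $\LTL$ formula $\psi_J$ by replacing
$\alpha_j$ with true if $j\in J$, and with false otherwise. Take a deterministic
parity automaton for each $\psi_J$, and let $(Q,q^0,\delta)$ be the synchronous
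product of these $2^r$ automata.

\begin{defi}[Product]\label{def:product}
Player~$1$ owns the vertices $(s,q)\in\St\times Q$. Player~$2$ owns the vertices
$(s,q,\beta)$, where $\beta$ is a joint action of $C$ at $s$. The edges are
\[
 (s,q)\to(s,q,\beta)\to
 \bigl(\tr(s,(\beta,\beta')),\,\delta(q,\lab_\xi(s))\bigr),
\]
for all joint actions $\beta'$ of $N\setminus C$ at $s$. A vertex $v$ with
components $s,q$ has \emph{base weight} $w(v)=w(s)$ and weight
$u_h(v)=a^h(\xi)\cdot w(v)$, for $1\leq h\leq e$. For each $J$ it carries the
colour $(J,p)$, where $p$ is the priority of the $J$-component of $q$. Finally,
\[
 U_F=\bigl\{y:\ \min\{p:(J,p)\in F\}\text{ exists and is even for some }
   J\subseteq J(y)\bigr\}.
\]
For a negative modality, we apply the construction to $\neg\psi$ and exchange
the owners of the vertices.
\end{defi}

Every $U_F$ is a union of intersections of sets $A_j$, so the product is a
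monotone game. Since $r\leq m$, its numbers of vertices and colours are bounded
by quantities
\begin{equation}\label{eq:sizes}
 M=|\game|^2\cdot2^{2^{O(m)}}\qquad\text{and}\qquad\kappa=2^{O(m)}
\end{equation}
that are independent of $\xi$. Its coloured graph depends on $\xi$ only through
$\lab_\xi$.

\begin{prop}\label{prop:product}
A positive modality holds at $s$ under $\xi$ if and only if player~$1$ wins the
product from $(s,q^0)$. A negative modality holds if and only if player~$2$
does.
\end{prop}

\begin{proof}
Consider a positive modality. Let $\rho$ be a product play from $(s,q^0)$, and
let $\pi$ be the play of $\game$ read at its vertices in $\St\times Q$. Each
state of $\pi$ contributes two vertices of equal weight, so $y=\mpf(\rho)$ lists
the values of the payoff terms on $\pi$. A guarantee has the same truth value on
all suffixes of $\pi$. Hence $\pi$ satisfies $\psi$ iff $\lab_\xi(\pi)$ satisfies
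$\psi_{J(y)}$. By positivity, this holds iff $\lab_\xi(\pi)$ satisfies $\psi_J$
for some $J\subseteq J(y)$. The automata read each letter of $\lab_\xi(\pi)$
once, so the last condition says that $y\in U_{\Inf(\rho)}$.

Strategies are translated as in \cite{Naj26}. A strategy of $C$ is played in the
product by applying it to projected histories. Conversely, fix a product
strategy for the owner of $\St\times Q$. Each history of $\game$ from $s$ has at
most one lift consistent with it, and $C$ plays the action prescribed on that
lift. In both directions the consistent product plays project onto exactly the
outcomes of the coalition strategy. This proves the positive case. In the
negative case $\rho\notin\Omega$ iff $\pi$ satisfies $\psi$, and the coalition is
player~$2$.
\end{proof}

\section{Solving monotone games}\label{sec:games}

Fix a monotone game. A \emph{subarena} is a set $H\subseteq V$ in which every
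vertex has a successor. For $X\subseteq H$, the attractor $\Attr_i^H(X)$
consists of the vertices from which player~$i$ can force a visit to $X$ when
play is confined to $H$. Fewer than $|H|$ moves suffice. The set
$H\setminus\Attr_i^H(X)$ is a subarena, and player~$i$ has no move from it into
the attractor.

\subsection{Winning relative to a payoff vector}
For a finite path $h$, let $|h|$ be its number of vertices and $u(h)$ their
total weight. For $z\in\R^e$ and $b\geq0$, a path is \emph{$(z,b)$-bounded} if
each of its finite prefixes $h$ satisfies $u(h)\geq|h|z-b$. When such paths are
concatenated, the constants $b$ add up.

\begin{defi}\label{def:win}
Let $H$ be a subarena, $v\in H$ and $y\in\R^e$.
\begin{itemize}
\item $v\in\Win_1(H,y)$ if for every $\eps>0$ there are a constant $b$ and a
 player~$1$ strategy in $H$ whose plays from $v$ all belong to $\Omega$ and are
 $(y-\eps,b)$-bounded.
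\item $v\in\Win_2(H,y)$ if for some $\eps>0$ there is a player~$2$ strategy in
 $H$ whose plays from $v$ all avoid $\Omega\cap\{\mpf\geq y-\eps\}$.
\end{itemize}
\end{defi}

The two sets are disjoint, and we shall prove that they cover $H$. It matters
that $b$ is the same for all plays: this lets player~$1$ compensate in advance
for a phase whose length the opponent controls.

\begin{lem}\label{lem:basic}
Let $H$ be a subarena, $y\in\R^e$ and $i\in\{1,2\}$.
\begin{enumerate}
\item If for every $\eps>0$ some $y'\geq y-\eps$ has $v\in\Win_1(H,y')$, then
 $v\in\Win_1(H,y)$.
\item $\Win_i(H\setminus\Attr^H_{3-i}(X),y)\subseteq\Win_i(H,y)$ for every
 $X\subseteq H$.
\item If $D\subseteq\Win_i(H,y)$ and $A=\Attr_i^H(D)$, then
 $A\cup\Win_i(H\setminus A,y)\subseteq\Win_i(H,y)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), take $y'\geq y-\eps/2$ and a witness for $y'$ with slack $\eps/2$. For
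(2), the opponent cannot leave the smaller subarena.

For (3), player~$i$ follows the witnessing strategy of $H\setminus A$ while the
play stays there. Once the play is in $A$, the player forces a visit to $D$ and
then follows a witness from the vertex reached. Every play has a suffix
consistent with one of finitely many witnesses. For $i=2$ it suffices to take the
least of their $\eps$. For $i=1$, use witnesses with the given slack $\eps$. The
play is in $\Omega$, and it consists of at most two witnessed parts and at most
$|H|$ further vertices. It is therefore $(y-\eps,b)$-bounded with $b$
independent of the play.
\end{proof}

We recall that in a one-dimensional mean-payoff game with real weights, both
players have positional strategies that are optimal from every vertex
\cite{EM79}. In particular, the set of vertices of negative value depends only
on the signs of the weights of the simple cycles. Let $\Neg(H,y)$ be the set of
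$v\in H$ such that, for some $\lambda\in\R^e_{\geq0}$, the game on $H$ with
weights $\lambda\cdot(u-y)$ has negative value at $v$. Here player~$1$ is the
maximiser.

\begin{lem}[after \cite{Bla56,CV13}]\label{lem:approach}
We have $\Neg(H,y)\subseteq\Win_2(H,y)$. If $\Neg(H,y)=\emptyset$, then for every
$\eps>0$ there are $b$ and a player~$1$ strategy in $H$ whose plays from all
vertices are $(y-\eps,b)$-bounded.
\end{lem}

\begin{proof}
Suppose the value for $\lambda$ is $-\delta<0$. A play with $\mpf\geq y-\eps$ has
mean payoff at least $-\eps\|\lambda\|_1$ for the weights $\lambda\cdot(u-y)$.
An optimal player~$2$ strategy excludes such plays when
$\eps\|\lambda\|_1<\delta$.

Now let $\Neg(H,y)=\emptyset$. For each $\lambda\geq0$, player~$1$ has a
positional strategy $\sigma_\lambda$ under which every cycle has non-negative
weight for $\lambda\cdot(u-y)$. Put $B=\max_v\|u(v)-y\|_\infty$, and choose an
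integer $L$ with $L\eps\geq|H|B+1$. A path $h$ of $L$ vertices consistent with
$\sigma_\lambda$ splits into cycles and at most $|H|$ other vertices. Thus its
\emph{surplus} $X=u(h)-L(y-\eps)$ satisfies
\[
 \lambda\cdot X\;\geq\;(L\eps-|H|B)\|\lambda\|_1\;\geq\;\|\lambda\|_2,
 \qquad \|X\|_2^2\leq\Gamma:=eL^2(B+\eps)^2 .
\]
Player~$1$ plays in blocks of $L$ vertices. Let $S_k$ be the total surplus of the
first $k$ blocks, and let $\lambda_k=\max(-S_k,0)$, componentwise. In block
$k+1$ the player uses $\sigma_{\lambda_k}$. If that block has surplus $X$, then
$0\leq\lambda_{k+1}\leq\max(\lambda_k-X,0)$, so
\[
 \|\lambda_{k+1}\|_2^2\leq\|\lambda_k-X\|_2^2
 \leq\|\lambda_k\|_2^2-2\|\lambda_k\|_2+\Gamma .
\]
The norm cannot grow when it is at least $\Gamma/2$. By induction,
$\|\lambda_k\|_2^2\leq\Gamma^2/4+\Gamma$ for all $k$. Since
$S_k\geq-\lambda_k$ and blocks have fixed length, the claim follows.
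\end{proof}

\subsection{Recursive characterisation}
Let $H$ be a non-empty subarena and $F$ the set of colours occurring in it. For
$c\in F$, let $H_c^i$ be $H$ minus the player~$i$ attractor of the vertices
coloured $c$. This is a proper subarena in which $c$ does not occur. Define
\begin{align*}
 \Up(H,y)&=\{v:\ \forall\eps>0\ \exists y'\in U_F\
   (y'\geq y-\eps\text{ and }v\in\Win_1(H,y'))\},\\
 D_1(H,y)&=\Up(H,y)\cup\textstyle\bigcup_{c\in F}\Win_1(H_c^2,y),\\
 D_2(H,y)&=\Neg(H,y)\cup\textstyle\bigcup_{c\in F}\Win_2(H_c^1,y).
\end{align*}

\begin{thm}[Game characterisation]\label{thm:char}
For every non-empty subarena $H$ with colour set $F$, and every $y\in\R^e$:
\begin{enumerate}
\item $D_i(H,y)\subseteq\Win_i(H,y)$ for $i=1,2$;
\item if $y\in U_F$ and $D_2(H,y)=\emptyset$, then $\Win_1(H,y)=H$;
\item if $y\notin U_F$ and $D_1(H,y)=\emptyset$, then $\Win_2(H,y)=H$;
\item $\Win_1(H,y)$ and $\Win_2(H,y)$ partition $H$.
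\end{enumerate}
\end{thm}

\begin{proof}
Item (1) follows from Lemma~\ref{lem:basic}(1),(2) and
Lemma~\ref{lem:approach}. For the rest we use induction on $|H|$, assuming (4)
for all smaller subarenas and all vectors.

If some $D_i(H,y)$ is non-empty, then (4) holds for $(H,y)$. Indeed, let $A$ be
its player~$i$ attractor. By Lemma~\ref{lem:basic}(2),(3), player~$i$ wins on
$A$, and each player keeps their region of $H\setminus A$. We may therefore
argue in the following order. We prove (2), which gives (4) for all $y\in U_F$.
We then use this to prove (3), which gives (4) for all other $y$.

The strategies below divide the play into consecutive phases. Every phase can
start at any vertex of $H$, so the moves between phases are arbitrary.

\smallskip\noindent\emph{Proof of (2).}
By induction, $\Win_1(H_c^1,y)=H_c^1$ for each $c\in F$. Define a
\emph{$c$-phase with slack $\delta$} as follows. While the play stays in
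$H_c^1$, player~$1$ follows a witness with slack $\delta$ from the first vertex
of the phase. Once the play is outside $H_c^1$, the player forces a visit to
colour $c$, which ends the phase. An infinite phase belongs to $\Omega$. Finite
or not, the phase is $(y-\delta,b)$-bounded for a constant $b$ depending only on
$\delta$.

Fix $\eps>0$ and put $\delta_k=\eps/(2k)$. In round $k=1,2,\dots$, player~$1$
first follows the strategy of Lemma~\ref{lem:approach} with slack $\delta_k$ for
$L_k$ vertices. The player then performs a $c$-phase with slack $\delta_k$ for
each $c\in F$. The round is $(y-\delta_k,b_k)$-bounded, where $b_k$ does not
depend on the lengths $L_1,L_2,\dots$. We can thus choose
$L_k\geq\max\{1,b_{k+1}/\delta_k\}$.

Let a prefix $h$ end in round $k$ and contain $\ell_j$ vertices of round $j$.
For $j<k$ we have $b_{j+1}\leq\delta_j\ell_j$, and hence
\begin{equation}\label{eq:rounds}
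 u(h)\;\geq\;\sum_{j\leq k}\bigl(\ell_j(y-\delta_j)-b_j\bigr)
 \;\geq\;|h|\,y-2\sum_{j\leq k}\delta_j\ell_j-b_1 .
\end{equation}
As $2\delta_j\leq\eps$, every play is $(y-\eps,b_1)$-bounded. If some phase is
infinite, the play is in $\Omega$ by prefix-independence. Otherwise its set of
recurring colours is $F$. All rounds are then finite and $\delta_j\to0$, so
\eqref{eq:rounds} gives $\mpf\geq y$. Since $y\in U_F$ and $U_F$ is upward
closed, the play is again in $\Omega$.

\smallskip\noindent\emph{Proof of (3).}
Since $H$ is finite and $D_1(H,y)=\emptyset$, there is a single $\eps>0$ with the
following properties.
\begin{itemize}
\item[(a)] For each $c\in F$, player~$2$ can avoid
 $\Omega\cap\{\mpf\geq y-\eps\}$ in $H_c^2$ from every vertex. This uses the
 induction hypothesis.
\item[(b)] $\Win_2(H,y')=H$ for every $y'\in U_F$ with $y'\geq y-\eps$. This uses
 $\Up(H,y)=\emptyset$ and item (4) for vectors in $U_F$.
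\end{itemize}
Let $Z$ be the set of $z\in\Q^e$ such that player~$2$ can avoid
$\Omega\cap\{\mpf\geq z\}$ in $H$ from every vertex. It is countable, and it
contains all sufficiently large rational vectors. For every $y'$ as in (b),
Definition~\ref{def:win} provides some $z\in Z$ with $z<y'$. Choose a sequence
$z_1,z_2,\dots$ in $Z$ that lists each element infinitely often.

In round $k$, player~$2$ starts with a \emph{$z_k$-phase}. The player follows a
strategy avoiding $\Omega\cap\{\mpf\geq z_k\}$, and the phase ends at its first
position where the whole history $h$ violates $u(h)\geq|h|z_k$. Then comes a
$c$-phase for each $c\in F$. Here the player follows the strategy from (a) while
the play stays in $H_c^2$. Otherwise the player forces a visit to colour $c$,
which ends the phase.

Suppose that a resulting play $\rho$ lies in $\Omega$ and has
$y'=\mpf(\rho)\geq y-\eps$. By (a), none of its $c$-phases is infinite. An
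infinite $z_k$-phase would give $\mpf(\rho)\geq z_k$, contrary to the choice of
strategy in that phase. So all rounds are finite, $\Inf(\rho)=F$, and therefore
$y'\in U_F$. Choose $z\in Z$ with $z<y'$. Every sufficiently long prefix $h$ of
$\rho$ satisfies $u(h)\geq|h|z$. But infinitely many $z$-phases end, a
contradiction.
\end{proof}

\begin{cor}\label{cor:winner}
If $v\in\Win_1(V,y)$ for some $y$, then player~$1$ wins the monotone game from
$v$. Otherwise player~$2$ wins from $v$.
\end{cor}

\begin{proof}
The first claim is immediate. For the second, take $y$ below all weights. Then
$v\in\Win_2(V,y)$, and every play has $\mpf\geq y$.
\end{proof}

\subsection{Bounding the changes of vector}
The set $\Up(H,y)$ refers to new vectors $y'$. Each nested use of it will cost a
block of real variables, and the number of colours in the product is
exponential. We therefore need a bound on the nesting that does not depend on
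the colours. The difficulty is that $y'$ may be slightly smaller than $y$ in
some components, and so may lose guarantees that $y$ satisfies.

Suppose that each $U_F$ is a union of intersections of upward-closed sets
$A_1,\dots,A_r$, each of which is designated as open or as closed and has that
property. Let $\Op(y)$ and $\Cl(y)$ index the open and the closed sets
containing $y$, and put
\[
 \rk(y)=(r+1)\,|\Op(y)|+|\Cl(y)|\;\leq\;r(r+1).
\]

\begin{lem}\label{lem:rank}
If $y\notin U_F$, then $\Up(H,y)$ is unchanged when its definition also requires
$\rk(y')>\rk(y)$.
\end{lem}

\begin{proof}
Let $v\in\Up(H,y)$. Choose $y_k\in U_F$ with $y_k\geq y-1/k$ and
$v\in\Win_1(H,y_k)$. No component of $y_k$ can exceed the largest weight, so the
sequence is bounded. Pass to a subsequence that converges to some $y^*\geq y$,
and on which $\Op(y_k)$ and $\Cl(y_k)$ are constant.

An open set $A_j$ containing $y$ contains $y-1/k$ for large $k$, and hence
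contains $y_k$. Thus $\Op(y)\subseteq\Op(y_k)$. If the inclusion is strict, then
$\rk(y_k)>\rk(y)$, and the $y_k$ are the required witnesses.

Otherwise $\Op(y_k)=\Op(y)$. Then $y^*$ lies in every open $A_j$ containing
$y_k$, because $y^*\geq y$. It lies in every closed $A_j$ containing $y_k$,
because it is the limit. Hence $y^*\in U_F$. Since $y\leq y^*$ and
$y\notin U_F$, the sets $A_j$ containing $y$ form a proper subfamily of those
containing $y^*$. So $\rk(y^*)>\rk(y)$. Finally, $v\in\Win_1(H,y^*)$ by
Lemma~\ref{lem:basic}(1), and $y^*$ is a witness for every $\eps$.
\end{proof}

\section{Model checking}\label{sec:mc}

We run the recursion of Section~\ref{sec:games} on the cells of a single
decomposition of real space, computed in advance for the whole formula.

\subsection{Algebraic tools}

\begin{fact}[{\cite{Col75}; see \cite[Chapter~11]{BPR06}}]\label{fact:cad}
Consider $s$ polynomials in $n$ ordered variables, with degrees at most $\Delta$
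and rational coefficients of bit size at most $\tau$. In time
$(s\Delta\tau+2)^{2^{O(n)}}$ one can compute a \emph{cylindrical algebraic
decomposition} for them. It consists of finite partitions $\cells_i$ of $\R^i$,
for $i\leq n$, into connected semi-algebraic \emph{cells}. Each cell of
$\cells_{i+1}$ projects onto a cell of $\cells_i$, and each polynomial has
constant sign on each cell of $\cells_n$. The output includes the projection
relation, these signs, and an algebraic sample point in every cell. Moreover,
quantifiers can be eliminated from a first-order formula of length $m$ over
$(\R,+,\cdot,<)$ in time $2^{2^{O(m)}}$.
\end{fact}

A cell lies \emph{above} $\gamma$ if it projects onto $\gamma$. Every point of
$\gamma$ extends to a point of every cell above $\gamma$, and all its extensions
lie in such cells. Consequently, for $i<j$ and any property that is constant on
the cells of $\cells_j$:
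\begin{itemize}
\item[(C1)] if the property depends only on the first $i$ coordinates, it is
 constant on the cells of $\cells_i$;
\item[(C2)] quantifying its last $j-i$ coordinates, all existentially or all
 universally, gives a property constant on each $\gamma\in\cells_i$. Its value
 is obtained by ranging over the cells above $\gamma$.
\end{itemize}

The one-dimensional games that we meet have real weights. The next standard
observation replaces them by small integers.

\begin{lem}\label{lem:integer}
Let $\eta\in\R^n$, let $B\geq1$, and let $S\subseteq\Z^n\cap[-B,B]^n$. There is
$\eta'\in\Z^n$ with $\|\eta'\|_\infty\leq n!\,B^n$ such that $\eta'\cdot z$ and
$\eta\cdot z$ have the same sign for all $z\in S$.
\end{lem}

\begin{proof}
For each $z\in S$, impose $\zeta\cdot z\geq1$, $\zeta\cdot z=0$ or
$\zeta\cdot z\leq-1$, according to the sign of $\eta\cdot z$. A positive multiple
of $\eta$ satisfies this system. A minimal face of the resulting polyhedron is
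the solution space of some of the constraints, read as equations. By Cramer's
rule it contains a point whose non-zero coordinates are quotients of
determinants of order at most $n$, with a common denominator and integer entries
bounded by $B$. Multiply this point by the absolute value of the denominator.
\end{proof}

\subsection{The decomposition}
Let $\varphi$ have size $m$. Discard the dimensions it does not mention, so that
$d\leq m$, and eliminate the quantifiers inside its guarantees. Rename the other
bound variables apart. List all variables as $x=(x_1,\dots,x_k)$, with the free
ones first and with outer quantifiers before inner ones. Pad the list of payoff
terms of every modality with $\mpf[0]$ to length $e=m$, and put $R=m(m+1)$. We
use the ordered variables
\[
 x,\quad y^0,\quad \eps_1,\,y^1,\quad\dots,\quad\eps_R,\,y^R,\quad\lambda,
\]
where each $y^i$ and $\lambda$ has $e$ coordinates. There are $O(m^3)$ variables
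in all. We apply Fact~\ref{fact:cad} to the following polynomials:
\begin{enumerate}
\item the terms $t$ in the state formulae $t\geq0$ of $\varphi$;
\item for each guarantee and each $i$, the polynomials of its quantifier-free
 form, with the coordinates of $y^i$ in place of its payoff terms;
\item all of $\lambda_h$, $\eps_i$ and $y^i_h-y^{i-1}_h+\eps_i$;
\item for each modality, with coefficient vectors $a^1,\dots,a^e$, and each $i$,
 the \emph{cycle polynomials}
 \[
  \sum_{h=1}^e\lambda_h\bigl(a^h(x)\cdot z-\ell\,y^i_h\bigr),
  \qquad z\in\Z^d,\quad\|z\|_\infty\leq MW,\quad \ell\in\{1,\dots,M\}.
 \]
\end{enumerate}
A simple cycle of the product with $\ell$ vertices and total base weight $z$ has
exactly the displayed weight in the game $\lambda\cdot(u-y^i)$. Indexing by
$(z,\ell)$ rather than by cycles keeps the family small. By \eqref{eq:sizes},
the number, degrees and bit sizes of all the polynomials are at most
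$(2|\game|W)^{2^{O(m)}}$. The time needed for the decomposition, and hence its
number of cells, is at most
\begin{equation}\label{eq:T}
 T=(2|\game|W)^{2^{O(m^3)}} .
\end{equation}
An \emph{$x$-cell} is a cell of $\cells_k$. A \emph{stage-$i$ cell} is a cell in
the space of all variables up to and including $y^i$.

\subsection{Model-checking procedure}
Fix a modality of $\varphi$ and an $x$-cell on which its labelling $\lab_\xi$ is
constant. The coloured graph of the product is then fixed, although the weights
and the sets $U_F$ still vary with $x$. By (C1), the rank of $y^i$ and the truth
of $y^i\in U_F$ are constant on each stage-$i$ cell.

\begin{lem}\label{lem:solve}
Let $H$ be a subarena, and let $\gamma$ be a stage-$i$ cell above the fixed
$x$-cell on which $\rk(y^i)\geq i$. Then $\Win_1(H,y^i)$ is the same at all
points of $\gamma$. It can be computed in time $(2|\game|W)^{2^{O(m^3)}}$.
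\end{lem}

\begin{proof}
The procedure $\Solve(H,i,\gamma)$ sets $X:=\emptyset$ and repeats the following
step while $H\neq\emptyset$. Let $F$ be the current colour set of $H$.
\begin{itemize}
\item If $y^i\in U_F$, compute $D=D_2(H,y^i)$. If $D=\emptyset$, return
 $X\cup H$. Otherwise remove $\Attr_2^H(D)$ from $H$.
\item If $y^i\notin U_F$, compute $D=D_1(H,y^i)$. If $D=\emptyset$, return $X$.
 Otherwise move $\Attr_1^H(D)$ from $H$ to $X$.
\end{itemize}
If $H$ becomes empty, it returns $X$. By Theorem~\ref{thm:char} and
Lemma~\ref{lem:basic}(2),(3), each removal preserves $X\cup\Win_1(H,y^i)$, and
the answer is correct at each point of $\gamma$. It remains to show that every
set $D$ is constant on $\gamma$, and to compute it. We use induction on
$|F|+(R-i)$.

\emph{Smaller subarenas.} The sets $\Win_1(H_c^2,y^i)$ and $\Win_2(H_c^1,y^i)$
are obtained from recursive calls with fewer colours. For the second we take the
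complement in $H_c^1$.

\emph{The set $\Neg$.} Range over the cells of the full space above $\gamma$ on
which $\lambda\geq0$. Each fixes the signs of the cycle polynomials, and hence
the vertices of negative value in the game $\lambda\cdot(u-y^i)$ on $H$. By
(C2), $\Neg(H,y^i)$ is the union of these vertex sets at every point of
$\gamma$.

To compute one of them, note that at any point the cycle polynomials take the
values $\eta\cdot(z,\ell)$, where
\[
 \eta=\Bigl(\sum_h\lambda_ha^h(x),\;-\lambda\cdot y^i\Bigr)\in\R^{d+1}.
\]
By Lemma~\ref{lem:integer}, some integer vector $\eta'$ with entries bounded by
$(d+1)!\,(MW)^{d+1}$ gives the same signs. We find it by exhaustive search. The
game with integer weights $\eta'\cdot(w(v),1)$ has the same cycle signs. It can
be solved in time polynomial in its size and its largest absolute weight
\cite{ZP96}.

\emph{The set $\Up$.} This is needed only when $y^i\notin U_F$. If $i=R$, it is
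empty by Lemma~\ref{lem:rank}, since no rank exceeds $R$. Otherwise that lemma
shows that $v\in\Up(H,y^i)$ iff for all $\eps_{i+1}>0$ there is $y^{i+1}$ with
\[
 y^{i+1}\geq y^i-\eps_{i+1},\quad y^{i+1}\in U_F,\quad
 \rk(y^{i+1})>\rk(y^i),\quad v\in\Win_1(H,y^{i+1}).
\]
The first three conditions are constant on each stage-$(i+1)$ cell $\gamma'$
above $\gamma$. Where they hold, we have $\rk(y^{i+1})\geq i+1$. By induction,
the fourth is then constant on $\gamma'$ and is decided by
$\Solve(H,i+1,\gamma')$. Two applications of (C2) evaluate the quantifiers.

\emph{Running time.} A call performs at most $M$ steps, each making at most
$\kappa+T$ recursive calls. The recursion depth is at most $\kappa+R=2^{O(m)}$.
Apart from its recursive calls, a call takes time polynomial in $T$ and
$((d+1)MW)^{(d+1)^2}$. The bound now follows from \eqref{eq:sizes} and
\eqref{eq:T}.
\end{proof}

\begin{thm}\label{thm:main}
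Under perfect-recall semantics, model checking $\QATL$ sentences is
$\TwoExp$-complete. More generally, let $\varphi$ be a $\QATL$ formula of size
$m$ with $k_0$ free variables. In time
\[
 (2|\game|W)^{2^{O(m^3)}}
\]
one can compute a cylindrical algebraic decomposition of $\R^{k_0}$ on whose
cells the set $\{s:\game,s,\xi\models\varphi\}$ is constant, together with that
set for each cell. For a fixed formula, the time is polynomial in $|\game|$ and
$W$.
\end{thm}

\begin{proof}
\emph{Upper bound.} We show bottom-up that the set of states satisfying each
state subformula is constant on $x$-cells, and we compute it. Propositions,
formulae $t\geq0$ and Boolean connectives are immediate. For
$\exists x_j\,\varphi'$, our ordering places the free variables of $\varphi'$
among $x_1,\dots,x_j$. By (C1), its truth at each state is constant on the cells
of $\cells_j$, and (C2) evaluates the quantifier.

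Consider $\coal{C}\psi$ and an $x$-cell. The labelling $\lab_\xi$ is constant on
the cell by induction, so we can build the coloured product graph and apply
Lemma~\ref{lem:solve}. By Corollary~\ref{cor:winner} and (C2), the winner from
$(s,q^0)$ is the same throughout the cell. It is player~$1$ iff
$(s,q^0)\in\Solve(V,0,\gamma)$ for some stage-$0$ cell $\gamma$ above it.
Proposition~\ref{prop:product} then gives the truth value of the modality.

Finally, (C1) transfers the result for $\varphi$ to $\cells_{k_0}$. There are at
most $mT$ initial calls of $\Solve$, which gives the stated time. It is doubly
exponential in the input size, because $\log W\leq|\game|$.

\emph{Lower bound.} Formulae without terms, quantifiers or guarantees are those
of $\ATLs$, whose model-checking problem is $\TwoExp$-hard \cite{AHK02}.
\end{proof}

\begin{rem}[The role of (G2)]
Condition (G2) is used only in Lemma~\ref{lem:rank}. It can be dropped for any
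modality with a single guarantee. In that case $U_F\in\{\emptyset,A_1,\R^e\}$,
so $y\notin U_F$ and $y'\in U_F$ force $y\notin A_1$ and $y'\in A_1$. The
indicator function of $A_1$ then serves as the rank. Thus
Theorem~\ref{thm:main} covers $\coal{C}_\Lambda\psi$ for \emph{every}
first-order constraint $\Lambda$ satisfying (G1).
\end{rem}

\section{Applications and expressive limits}\label{sec:apps}

\subsection{Synthesis and optimisation}
In \cite{Naj26}, one-dimensional optimal values are approximated by bisection,
and Pareto boundaries are not computed. Free variables give exact answers to
both questions.

\begin{cor}\label{cor:values}
Let $\theta$ be an $\LTL$ formula, $s$ a state and $C$ a coalition. Under perfect
recall, the following can be done in doubly exponential time.
\begin{enumerate}
\item Given a monotone expression $f$ without variables, decide whether
 $\coal{C}(\theta\wedge f\geq x)$ holds at $s$ for some $x$. If so, compute the
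 supremum of these $x$, which is algebraic, and decide whether it is attained.
\item Compute, as unions of cells, the set of threshold vectors that $C$ can
 enforce from $s$ together with $\theta$, and the set of its maximal points.
\end{enumerate}
\end{cor}

\begin{proof}
In (1), the satisfying values form a downward-closed set that is bounded above.
By Theorem~\ref{thm:main} it is a computable union of cells of $\R$. To read off
the supremum as a sample point, apply the theorem to the formula stating that $x$
is the least upper bound of this set. Attainment is then a sentence of $\QATL$.
For (2), apply the theorem to
$E(x)=\coal{C}(\theta\wedge\bigwedge_j\mpf_j\geq x_j)$ and to
$E(x)\wedge\forall x'\,(x'\geq x\wedge E(x')\to x'=x)$.
\end{proof}

Irrational values do occur. Suppose one agent moves freely between two states of
weights $(1,0)$ and $(0,1)$. Then $\mpf_1+\mpf_2\leq1$, and every non-negative pair
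with sum $1$ is achievable. The optimal value of $\min(\mpf_1,\mpf_2^2)$ thus
solves $x+\sqrt x=1$, and equals $(3-\sqrt5)/2$.

Variables in weights allow reward design. If $w_2$ marks the states that receive
a subsidy, then Theorem~\ref{thm:main}, applied to
$\coal{C}(\theta\wedge\mpf[w_1+xw_2]\geq0)$, computes all subsidy levels $x$ at
which $C$ can meet $\theta$ without a long-run loss.

\subsection{Cooperative rational verification}
Let each agent $i$ have an $\LTL$ goal $g_i$ and a weight dimension $w_i$. The
agent ranks plays first by the truth of $g_i$ and then by $\mpf_i$. Strict
$\eps$-Nash equilibria for such preferences are studied in \cite{GMPRSW21}. A
strategy profile is in the \emph{core} at a state if no non-empty coalition has a
strategy all of whose outcomes from that state are strictly preferred by each
member to the outcome of the profile. When every goal is true, these are the
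mean-payoff preferences whose core is analysed, for finite-memory strategies, in
\cite{GLNSW24}.

\begin{cor}\label{cor:core}
For perfect-recall strategies and the above preferences, the existence of a core
profile whose outcome satisfies a given $\LTL$ formula $\theta$ is expressible in
$\QATL$ and is decidable in $\TwoExp$.
\end{cor}

\begin{proof}
A set $P\subseteq N$ and a vector $x\in\R^N$ define a baseline, in which agent
$i$ has payoff $x_i$ and has its goal satisfied iff $i\in P$. Put
\[
 \mathit{better}_i^P=
 \begin{cases}
  g_i\wedge\mpf_i>x_i&\text{if }i\in P,\\
  g_i\vee\mpf_i>x_i&\text{otherwise.}
 \end{cases}
\]
This says that $i$ strictly prefers the current play to the baseline. Consider
\[
 \exists x\bigvee_{P\subseteq N}\Bigl(
 \coal{N}\bigl(\theta\wedge\bigwedge_{i\in P}g_i\wedge
   \bigwedge_{i\in N}\mpf_i\geq x_i\bigr)\wedge
 \bigwedge_{\emptyset\neq C\subseteq N}
   \neg\coal{C}\bigwedge_{i\in C}\mathit{better}_i^P\Bigr).
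\]
A core profile satisfying $\theta$ witnesses this sentence, with its own outcome
as the baseline. Conversely, a witness for $\coal{N}$ is at least as good as the
baseline for every agent. A deviation improving on it would improve on the
baseline, which the other conjuncts exclude.

The sentence has $2^{O(|N|)}$ modalities, but it has only $|N|$ variables, and
each modality has polynomial size. In Section~\ref{sec:mc}, the exponents depend
only on the numbers of variables and dimensions and on the sizes of individual
modalities. The number of modalities merely multiplies the number of polynomials
and the number of initial calls. The time therefore remains doubly exponential.
\end{proof}

\subsection{Limits of decidability}
Condition (P) cannot simply be removed. Velner \cite{Vel15} proved that the
winner is undecidable in finite turn-based games whose objective is an arbitrary
Boolean combination of comparisons between lower mean payoffs and rational
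constants. After edge weights are moved to intermediate states and rescaled,
each such game is an instance of a single modality without (P).

The restriction to perfect recall is also necessary. In \cite{Naj26}, finite
memory is the semantics for which several dimensions can be handled. With real
quantifiers the situation is reversed. The cause is that finite memory produces
rational frequencies, which also underlies the link with Hilbert's tenth problem
over $\Q$ in \cite{Vel14}.

\begin{thm}\label{thm:fm}
If coalitions are restricted to finite-memory strategies, model checking $\QATL$
is undecidable, already on a fixed game with one agent and two states.
\end{thm}

\begin{proof}
The states have weights $0$ and $1$, and the agent chooses the next state freely.
The formula
\[
 \mathit{Fr}(x)=\coal{1}\bigl(\mpf[w_1]\geq x\wedge\mpf[-w_1]\geq-x\bigr)
\]
says that the agent can make the running average converge to $x$. Finite-memory
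strategies generate exactly the ultimately periodic plays, so $\mathit{Fr}$
defines $\Q\cap[0,1]$. Hence
\[
 \exists a\,\exists b\,\exists c\,\bigl(\mathit{Fr}(a)\wedge\mathit{Fr}(b)\wedge
 \mathit{Fr}(c)\wedge c>0\wedge c\cdot x=a-b\bigr)
\]
defines $\Q$. Relativising quantifiers to this formula reduces the first-order
theory of $(\Q,+,\cdot)$ to model checking. That theory is undecidable
\cite{Rob49}.
\end{proof}

\section{Concluding remarks}

Under perfect recall, the $\TwoExp$ bound for one-dimensional $\ATLsmp$ extends
to any number of dimensions, to open or closed monotone semi-algebraic
guarantees of one polarity per modality, and to real quantification over
thresholds and weights in state formulae (Theorem~\ref{thm:main}). The proof
keeps two sources of complexity apart. The temporal objective makes the game
recursion exponentially deep, but the payoff vector changes only polynomially
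often along it. A decomposition in polynomially many real variables therefore
suffices.

We do not know whether the same bound holds without (G2) when a modality has
several guarantees. Theorem~\ref{thm:char} still applies in that case, but the
proof of Lemma~\ref{lem:rank} does not. Randomised strategies, stochastic
transitions and imperfect information are outside the scope of our results.

\end{document}
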